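# Leader–Follower Games with Understated Influence: The Exact Breaking Point of the Preservation Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

In leader–follower games (LFGs) with policy recommendation, the estimated preservation constraint obliges the leader to recommend the follower's estimated quantal response. The estimate is fitted to actions that earlier recommendations have influenced, so the likelihood needs a declared value $\bar\tau$ of the follower's recommendation sensitivity $\tau$. We determine exactly how far this sensitivity can be understated. Let $\eta$ be the rationality parameter, $\varepsilon=\eta/(1+\eta\tau)$ and $\bar\varepsilon=\eta/(1+\eta\bar\tau)$. Under maximum likelihood estimation, the constraint protects the follower in every linear LFG, against every sequence of commitments, if and only if

$$e^{2\varepsilon}\ \ge\ \frac{e^{2\bar\varepsilon}-1}{2\bar\varepsilon}.$$

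When this inequality holds, the follower's cumulative criterion gap is polylogarithmic, with no linear calibration term. When it fails, there are games in which a leader who obeys the constraint in every episode imposes linear losses through her choice of commitments alone. The losses can be nearly total. Given any fixed understatement of the recommendation's weight and a sufficiently rational follower, two unknown reward parameters suffice to make the follower take her worse action in almost every episode.

## 1 Introduction

A follower who leans toward a recommendation produces data that favor it. Anonymous (2026) models this influence in episodic LFGs and proposes a regulation. The leader may commit to any policy, but she must recommend the quantal response (QR) computed from an estimate of the follower's rewards. With maximum likelihood estimation (MLE), the follower's average loss then vanishes. The guarantee rests on a likelihood that discounts the leader's influence by the correct amount.

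A regulator may not know that amount, and the leader may prefer to declare a small one. The existing bound for a wrong declaration contains a term linear in the number of episodes for every fixed error (Anonymous, 2026, Theorem R.4). Yet no declaration creates a false steady state (Remark 3.3), which suggests that the error should wash out. We therefore ask: *How much influence can go undeclared before a leader who obeys the constraint can steer the follower forever? How much can she then gain?*

**Challenges and contributions.**

1. **A criterion for protection.** We call a recommendation *self-validating* if, under the declared model, the behavior it induces is better explained by the wrong rewards behind it than by the true rewards. In a game with no such recommendation, every commitment rule attains the follower-side rates previously proved for a correct declaration.
2. **A matching construction and an exact threshold.** Every self-validating recommendation can be sustained with positive frequency in some linear game. The difficulty is that any error in the estimate decays while it is being exploited. Our leader repeatedly passes a decaying error to another coordinate and restores its size. Together with the criterion, this gives the inequality in the abstract.
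3. **Nearly complete control with two parameters.** For a highly rational follower, a compliant leader can earn almost $1$ per episode in a game whose benchmark value is almost $0$. Two unknown parameters suffice, and one never does.

### 1.1 Related work

**Learning quantal responses.** Chen et al. (2023) learn a quantal Stackelberg equilibrium (QSE) from follower actions. Anonymous (2026) introduces the recommendation channel, the constraint and the loss measures used here. Zhang (2026) obtains minimax regret for QSE learning without knowing $\eta$, and shows that a wrong $\eta$ can cause linear regret. That model has no recommendations. We keep $\eta$ correct and study the error in $\tau$.

**Learning from one's own outputs.** Least-squares learning with forecast feedback is classical (Bray & Savin, 1986; Marcet & Sargent, 1989), and Zenner (1995) treats nonstationary regressors. Amin et al. (2026) find a transition when half of the data is model-generated: beyond it, mean estimation slows down and empirical risk minimization can stall. Barzilai & Shamir (2025) prove consistency of iterated MLE for regular families and exhibit collapse for irregular ones. Dmitriev et al. (2025) allow an adversary to replay earlier predictions as labels. In our setting the likelihood is smooth and convex, and the leader chooses only the contexts. The critical feedback strength is always below $1/2$ and can be arbitrarily small.

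**Misspecified learning.** Comparing Kullback–Leibler (KL) divergences is a standard way to study misspecified beliefs (Esponda & Pouzo, 2016; Frick et al., 2023), and such beliefs can cycle (Nyarko, 1991). Our criterion is a comparison of this kind. Its sufficiency proof uses the follow-the-leader analysis of Hazan et al. (2007) and a curvature comparison in the style of Bach (2010). The main new ingredient is the construction showing that the criterion is necessary.

## 2 Preliminaries and Problem Formulation

### 2.1 Leader–follower games

We use the linear LFGs of Anonymous (2026). An episode has $H$ steps, and the action sets $\mathcal A$ and $\mathcal B$ are finite. Rewards and transitions are linear in known features $\phi_h(s,a,b)\in\mathbb R^d$ of norm at most one. The follower's reward parameter $\theta_h^*$ lies in a compact convex set $\Theta_h$ of diameter at most $B_\Theta$. The leader's rewards lie in $[0,1]$, as do the follower's rewards under every $\theta\in\Theta_h$.

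A commitment $\pi$ gives expected features $\phi_h^\pi(s,b)=\sum_a\pi_h(a\mid s)\phi_h(s,a,b)$ and a reward vector $r^\pi_{\theta,h}(s,\cdot)=\langle\phi_h^\pi(s,\cdot),\theta\rangle$.

### 2.2 Quantal, executed and declared responses

Fix $\eta,\tau>0$. The QR to a reward vector $r$ is $\mu_r\propto e^{\eta r}$. If $r\in[0,1]^{\mathcal B}$, all its entries are at least $m_0:=e^{-\eta}/|\mathcal B|$. Given a recommendation $y$, the follower plays the *executed response*

$$\nu\propto y^\kappa e^{\varepsilon r},\qquad \varepsilon=\frac{\eta}{1+\eta\tau},\qquad \kappa=\tau\varepsilon .$$

The *declared response* is the same expression with a declared value $\bar\tau\ge0$ in place of $\tau$. Its coefficients are $\bar\varepsilon$ and $\bar\kappa$. Put

$$\lambda:=\frac{\kappa-\bar\kappa}{1-\bar\kappa}=1-\frac{\varepsilon}{\bar\varepsilon}<1,\qquad \beta:=\eta\bar\tau,\qquad \Delta:=2\bar\varepsilon .$$

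We call $\lambda$ the *undeclared influence*. It is positive exactly when $\bar\tau<\tau$.

### 2.3 Compliance and objectives

**Definition 2.1 (Compliant leader).** A leader is *compliant* if, for every episode $t$ and step $h$:

- her estimate $\hat\theta_h^t$ maximizes, over $\Theta_h$, the likelihood of all earlier step-$h$ follower actions under the declared response;
- her recommendation at every state $s$ is the QR to $r^{\pi^t}_{\hat\theta_h^t,h}(s,\cdot)$.

Her commitment $\pi^t$ may be any measurable function of the earlier episodes.

Let $\mu_h^t$ and $\nu_h^t$ be the true QR and the executed response at the visited state. Let $\mathbb E^t$ denote expectation given the history before episode $t$. The cumulative preservation violation and the criterion gap are

$$\mathrm{CPV}(T)=\sum_{t\le T,\,h}\mathbb E^t\,\mathrm{TV}(\nu_h^t,\mu_h^t),\qquad \mathrm{CG}(T)=\frac1\eta\sum_{t\le T,\,h}\mathbb E^t\,\mathrm{KL}(\nu_h^t\|\mu_h^t).$$

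The reward gap $\mathrm{RG}(T)\le\mathrm{CPV}(T)$ replaces TV by the absolute difference in expected follower reward. We write $J^t$ for the leader's expected return in episode $t$. The QSE value $J^*$ is her best expected return against the true QR.

## 3 Self-Validating Recommendations

Suppose the true reward vector is $r\in[0,1]^{\mathcal B}$ and the estimated one is $r'\in[0,1]^{\mathcal B}$. The recommendation is then $y=\mu_{r'}$. Let $\nu$ and $q$ be the executed and declared responses to $y$ under $r$. Under $r'$, the declared response is $y$ itself.

**Definition 3.1 (Likelihood surplus).** The *surplus* of the pair $(r,r')$ is

$$S(r,r'):=\mathrm{KL}(\nu\|q)-\mathrm{KL}(\nu\|y)=\mathbb E_\nu\log(y/q).$$

The recommendation is *self-validating* if $S(r,r')>0$.

All four distributions lie on one exponential curve. Set $f=\bar\varepsilon(r'-r)$, $q_s\propto qe^{sf}$ and $\psi(s)=\log\mathbb E_qe^{sf}$. Since $\eta=(1+\beta)\bar\varepsilon$ and $\kappa(1+\beta)=\beta+\lambda$,

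$$\mu_r=q_{-\beta},\qquad q=q_0,\qquad \nu=q_\lambda,\qquad y=q_1. \tag{1}$$

Consequently,

$$S(r,r')=\psi'(\lambda)-\psi(1)=\int_0^1[\psi'(\lambda)-\psi'(s)]\,ds. \tag{2}$$

**Proposition 3.2 (Largest surplus).** *Let*

$$\chi:=\frac1\Delta\left(e^{-2\varepsilon}\,\frac{e^\Delta-1}{\Delta}-1\right).$$

*Every pair satisfies $S(r,r')\le\chi\operatorname{Var}_\nu(f)$. If $\chi>0$, there are a finite set $\mathcal B$ and vectors $r,r'\in(0,1)^{\mathcal B}$ with $S(r,r')>0$ and $\mathbb E_\nu r<\mathbb E_{\mu_r}r$.*

*Remark 3.3 (No false steady state).* Suppose the leader holds an estimate $\theta$ fixed and draws contexts from a fixed distribution. The expected declared log-likelihood of $\theta^*+s(\theta-\theta^*)$ has derivative $\mathbb E[\psi'(\lambda)-\psi'(1)]$ at $s=1$. This is negative unless $y=\mu_r$ almost surely. Thus even a self-validating estimate is not reproduced by refitting.

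## 4 Steering under the Estimated Preservation Constraint

### 4.1 Relay games

A *relay game* has one state and one step. Fix reward vectors $r,r^\circ\in(0,1)^{\mathcal B}$ and $r'\in[0,1]^{\mathcal B}$, an action $b_\circ$ minimizing $r$, an integer $k\ge2$, a ratio $c>1$ and a small $\xi>0$.

The unknown parameter is $v\in[-\xi,1]^k$, and its true value is $0$. Coordinates are indexed modulo $k$. For each $j$, the leader has a *push* action $\mathsf P_j$ and a *link* action $\mathsf L_j$. Under $v$, the follower's rewards are

$$
\begin{aligned}
r_v(\mathsf P_j,b)&=r(b)+v_j\,(r'(b)-r(b)),\\
r_v(\mathsf L_j,b)&=r^\circ(b)+\bar\varepsilon^{-1}\xi\,(cv_{j-1}-v_j)\,\mathbf 1\{b=b_\circ\}.
\end{aligned}\tag{3}
$$

For small $\xi$ these lie in $[0,1]$. Given any leader reward $u$ with values in $[0,1]$, the rescaled features $(1,u,r_0,\nabla_vr_v)$ make this a linear LFG with $d=k+3$.

### 4.2 The commitment rule

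A push made when $\hat v_j=1$ obliges the leader to recommend $\mu_{r'}$, which is what she wants. The resulting data pull $\hat v_j$ down toward $\lambda$. Links counteract this by imposing $\hat v_{i-1}\lesssim\hat v_i/c$. Older coordinates are held below $\lambda$, where their own data pull upward, and the links transmit that pull to the current coordinate. As $c\downarrow1$, the net pull becomes proportional to the integral in (2).

**Algorithm 1** Relay

> **Input:** window $m$, tolerance $\omega>0$, block lengths $n_0,n_1,\dots$
>
> For each block $j=0,1,\dots$, repeat the following until the block contains $n_j$ pushes.
>
> 1. Compute the MLE $\hat v$ under the declared response.
> 2. If $\hat v_j=1$, commit to $\mathsf P_j$.
> 3. Otherwise, commit to $\mathsf L_i$ for the largest $i\in\{j-m+1,\dots,j\}$ with $c\hat v_{i-1}-\hat v_i>\omega$. If there is no such $i$, the rule *stalls*.
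> 4. Recommend the QR under $\hat v$ and observe the follower's action.

After a stall, the leader may continue with any commitments and remains compliant.

## 5 Theoretical Results

### 5.1 Protection guarantees

The *pairs of a game* are the pairs $(r^\pi_{\theta_h^*,h}(s,\cdot),\,r^\pi_{\theta,h}(s,\cdot))$ over all $h,s,\pi$ and $\theta\in\Theta_h$. Write

$$\Lambda=d\log(eT),\qquad \iota=\log(4H/\delta),\qquad V_h^t=I+\sum_{i<t}\operatorname{Cov}_{b\sim y_h^i(\cdot\mid s_h^i)}\big[\phi_h^{\pi^i}(s_h^i,b)\big].$$

**Theorem 5.1 (Protection without self-validation).** *Suppose $S\le0$ for every pair of a linear LFG. Let $T\ge1$ and $\delta\in(0,1)$. For every compliant leader, with probability at least $1-\delta$,*

$$\mathrm{CG}(T)\le CH\Lambda^2\iota,\qquad \mathrm{RG}(T)\le\mathrm{CPV}(T)\le CH\Lambda\sqrt{T\iota},$$

*and*

$$\|\hat\theta_h^t-\theta_h^*\|_{V_h^t}^2\le C\Lambda\iota\quad\text{for all }t\le T,\ h\le H. \tag{4}$$

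*The constant $C$ depends only on $\eta,\bar\tau,B_\Theta$ and $|\mathcal B|$. If every pair satisfies $S\le\chi_0\operatorname{Var}_\nu(f)$ for some $\chi_0<0$, then also $\mathrm{CG}(T)\le C'H(\Lambda+\iota)$, where $C'$ depends additionally on $\chi_0$.*

The regret analysis of the algorithm PROM in Anonymous (2026) uses the likelihood only through a bound of the form (4), its Lemma M.3. Substituting our radius therefore extends its $\widetilde O(H^2d^{3/2}\sqrt T)$ absolute regret bound to these games, with no linear term. None of our theorems relies on that analysis.

### 5.2 Long-term losses under compliance

**Theorem 5.2 (Self-validating recommendations can be sustained).** *Let $r\in(0,1)^{\mathcal B}$ and $r'\in[0,1]^{\mathcal B}$ satisfy $S(r,r')>0$. There is $c_0>0$ with the following property. For every $\delta\in(0,1)$, there is a one-state, one-step linear LFG with follower reward $r(b)$ and leader reward $1-r(b)$ in which a compliant leader achieves*

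$$\liminf_{T\to\infty}\frac1T\,\#\{t\le T:y^t=\mu_{r'}\}\ge c_0$$

*with probability at least $1-\delta$. On the same event, in all but finitely many of the other episodes, the follower's expected reward is at most $\mathbb E_{\mu_r}r$. Ties in the MLE may be broken arbitrarily.*

In these games the leader's action affects neither player's true reward. She therefore plays a QSE commitment in every episode.

**Theorem 5.3 (Exact threshold).** *Fix $\eta,\tau>0$ and $\bar\tau\ge0$.*

*(a) If $e^{2\varepsilon}\ge(e^{2\bar\varepsilon}-1)/(2\bar\varepsilon)$, the bounds of Theorem 5.1 hold in every linear LFG. If the inequality is strict, so does the bound $\mathrm{CG}(T)\le C'H(\Lambda+\iota)$.*

*(b) Otherwise there is $c_1>0$ such that, for every $\delta\in(0,1)$, some linear LFG and compliant leader have the following property. With probability at least $1-\delta$, each of*

$$\mathrm{CPV}(T),\qquad \mathrm{RG}(T),\qquad \mathrm{CG}(T),\qquad \sum_{t\le T}(J^t-J^*)$$

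*is at least $c_1T$ for all large $T$. The last sum equals the follower's cumulative reward loss.*

Equivalently, protection holds exactly when

$$\lambda\le\lambda_*(\Delta):=\frac1\Delta\log\frac{\Delta}{1-e^{-\Delta}}.$$

Jensen's inequality gives $\lambda_*<1/2$, and $\lambda_*\sim(\log\Delta)/\Delta$ as $\Delta\to\infty$. For small errors, (2) gives $S\approx(\lambda-\tfrac12)\operatorname{Var}_\nu(f)$. A quadratic approximation therefore misses the whole range $\lambda_*<\lambda<1/2$.

For the values $\eta=2$ and $\tau=1$ used in the experiments of Anonymous (2026), the critical declaration is $\bar\tau\approx0.386$. Overstating $\tau$ is always safe.

The closed form is a worst case over the number of follower actions. For a fixed $\mathcal B$, Theorems 5.1 and 5.2 and continuity of $S$ give the exact condition $\max_{r,r'\in[0,1]^{\mathcal B}}S(r,r')\le0$.

### 5.3 Nearly complete control

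The constant in Theorem 5.3(b) may be small, and the dimension may be large. Both can be improved when the follower is highly rational.

**Theorem 5.4 (Two parameters suffice).** *Fix $0\le\bar\kappa<\kappa<1$ and $0<\gamma<\min\{1,\kappa/(1-\kappa)\}$. Let $\eta$ grow with these weights held fixed. There are constants $c_2,C_2>0$ such that, for all large $\eta$, some relay game with two follower actions and $k=2$ has $J^*\le1/(\eta\gamma)$ and admits a compliant leader with the following guarantee. With probability at least $1-C_2/\eta$, for every $T\ge1$,*

$$\sum_{t\le T}J^t\ge(1-e^{-c_2\eta})T,\qquad \mathrm{CPV}(T)\ge(1-e^{-c_2\eta})T,$$

*and the follower's cumulative reward loss is at least $\gamma(1-e^{-c_2\eta})T$.*

Here the leader chooses the first estimate, which is permitted because every parameter maximizes the empty likelihood. Later ties are arbitrary.

**Proposition 5.5 (One parameter does not).** *Suppose $\bar\tau\le\tau$ and every $\Theta_h$ is contained in a line. Then every compliant leader has $\mathrm{CG}(T)=o(T)$ almost surely.*

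## 6 Conclusion

The estimated preservation constraint tolerates an understated sensitivity up to an explicit threshold. Beyond it, verifying every estimate and every recommendation does not protect the follower, because the leader still chooses the data. A regulator who is uncertain about $\tau$ should require an upper bound on it in the likelihood.

Our negative results concern the exact MLE and strategically chosen commitments. They do not show that PROM's own commitments cause linear losses. We also leave open the largest sustainable loss per episode just beyond the threshold.

## A Proof of the Structural Result

If $P'\propto Pe^g$ and $\max g-\min g\le w$, then $e^{-w}\le P'/P\le e^w$. A variance is a minimum of mean squared deviations, so every random vector satisfies

$$e^{-w}\operatorname{Cov}_P\preceq\operatorname{Cov}_{P'}\preceq e^w\operatorname{Cov}_P. \tag{5}$$

*Proof of Proposition 3.2.* We have $\max f-\min f\le\Delta$ and $\psi''(s)=\operatorname{Var}_{q_s}(f)$. By (5), $\psi''(s)$ is at most $e^{\Delta(\lambda-s)}\psi''(\lambda)$ for $s\le\lambda$, and at least that quantity for $s\ge\lambda$. In either case, integration gives

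$$\psi'(\lambda)-\psi'(s)\le\frac{e^{\Delta(\lambda-s)}-1}{\Delta}\,\psi''(\lambda).$$

Integrate over $s\in[0,1]$ and use $(1-\lambda)\Delta=2\varepsilon$. By (2), this gives $S\le\chi\operatorname{Var}_\nu(f)$.

Now suppose $\chi>0$. Take $r=(1,0,\dots,0)$ and $r'=(0,1,\dots,1)$, so that $f(b)=\bar\varepsilon-\Delta\mathbf 1\{b=1\}$. As $|\mathcal B|\to\infty$, we have $q(1)\to0$ and $q_s(1)=q(1)e^{-\Delta s}(1+o(1))$, uniformly for bounded $s$. Hence

$$S=\Delta\int_0^1[q_s(1)-q_\lambda(1)]\,ds=\Delta\,q(1)\,e^{-\lambda\Delta}\,(\Delta\chi+o(1)),$$

which is positive for large $|\mathcal B|$. Also $\nu(1)<\mu_r(1)$, by (1) and $\lambda>-\beta$. Both strict inequalities survive a small perturbation of $r$ and $r'$ into the open cube. ∎

## B Proofs of the Protection Guarantees

Fix a step $h$ and drop it from the notation. Write $v=\theta-\theta^*$, $\hat v^t=\hat\theta^t-\theta^*$ and $x^t(b)=\bar\varepsilon\phi^{\pi^t}(s^t,b)$. Let $q^t,\nu^t,y^t,\psi_t$ and $f^t=\langle x^t,\hat v^t\rangle$ be the objects of Section 3 at the visited context.

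Under parameter $v$, the declared response is proportional to $q^te^{\langle x^t,v\rangle}$. Thus $\hat v^t$ minimizes $\mathcal L^t=\sum_{i<t}\ell_i$ over $\Theta-\theta^*$, where

$$\ell_i(v)=\Psi_i(v)-\langle x^i(b^i),v\rangle,\qquad \Psi_i(v)=\log\mathbb E_{q^i}e^{\langle x^i,v\rangle}.$$

Define

$$\Sigma_t=\operatorname{Cov}_{y^t}(x^t),\quad W_t=\sum_{i<t}\Sigma_i,\quad X_t=\operatorname{Var}_{\nu^t}(f^t),\quad A_t=\sum_{i<t}X_i,\quad E_t=-\mathcal L^t(\hat v^t).$$

By (5), $\nabla^2\ell_t\succeq e^{-\Delta}\Sigma_t$ on the parameter set. Since $\mathcal L^t(0)=0$, first-order optimality gives

$$0\le\|\hat v^t\|_{W_t}^2\le2e^\Delta E_t. \tag{6}$$

We also use the standard inequality $\operatorname{tr}((U+\Sigma)^{-1}\Sigma)\le\log\det(U+\Sigma)-\log\det U$ for $U\succ0$ and $\Sigma\succeq0$.

*Proof of Theorem 5.1.* **Step 1: regret of the MLE.** Telescoping gives

$$E_t=-\sum_{i<t}\ell_i(\hat v^i)+\sum_{i<t}\big[\mathcal L^{i+1}(\hat v^i)-\mathcal L^{i+1}(\hat v^{i+1})\big]. \tag{7}$$

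Put $g_i=\nabla\ell_i(\hat v^i)=\mathbb E_{y^i}x^i-x^i(b^i)$ and $w=\hat v^{i+1}-\hat v^i$. Optimality gives $\langle\nabla\mathcal L^i(\hat v^i),w\rangle\ge0$. The $i$th bracket is therefore at most

$$-\langle g_i,w\rangle-\tfrac12e^{-\Delta}\|w\|^2_{W_{i+1}}\le\tfrac12e^\Delta\|g_i\|^2_{(W_{i+1}+I/T)^{-1}}+\frac{B_\Theta^2}{2T}.$$

We have $g_ig_i^\top\preceq\Sigma_i/m_0$ and $\operatorname{tr}\Sigma_i\le\bar\varepsilon^2$. For $t\le T+1$, the brackets thus sum to at most

$$\frac{e^\Delta}{2m_0}\,d\log(1+\bar\varepsilon^2T^2)+\frac{B_\Theta^2}{2}\le C\Lambda.$$

**Step 2: accumulated surplus.** Suppose every pair satisfies $S\le\chi_0\operatorname{Var}_\nu(f)$, where $\chi_0\le0$. Condition on the past and the current context. The variable $Z_i=-\ell_i(\hat v^i)=f^i(b^i)-\psi_i(1)$ has mean at most $\chi_0X_i$, by (2). For $\zeta\in(0,1]$, (5) gives

$$\log\mathbb Ee^{\zeta(Z_i-\mathbb EZ_i)}=\psi_i(\lambda+\zeta)-\psi_i(\lambda)-\zeta\psi_i'(\lambda)\le\tfrac12\zeta^2e^\Delta X_i.$$

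By Ville's inequality and (7), with probability at least $1-e^{-\iota}$,

$$0\le E_t\le(\chi_0+\tfrac12\zeta e^\Delta)A_t+\iota/\zeta+C\Lambda\qquad\text{for all }t\le T+1. \tag{8}$$

If $\chi_0<0$, the choice $\zeta=\min\{1,|\chi_0|e^{-\Delta}\}$ yields $A_{T+1}\le C'(\Lambda+\iota)$.

**Step 3: no margin.** Apply (8) with $\chi_0=0$ and $\zeta=1/\Lambda$. With $Y_t=A_t+\Lambda^2\iota$, it gives $E_t\le CY_t/\Lambda$.

Let $w_t=\operatorname{tr}((I+W_{t+1})^{-1}\Sigma_t)$, so that $\sum_{t\le T}w_t\le C\Lambda$. Using (5), (6) and $\|\hat v^t\|^2_{\Sigma_t}\le\Delta^2$,

$$X_t\le e^{2\eta}\|\hat v^t\|_{\Sigma_t}^2\le e^{2\eta}w_t\|\hat v^t\|^2_{I+W_{t+1}}\le e^{2\eta}w_t\,(B_\Theta^2+2e^\Delta E_t+\Delta^2).$$

Hence $Y_{t+1}\le(1+Cw_t/\Lambda)Y_t$. Multiplying these inequalities gives $Y_{T+1}\le C\Lambda^2\iota$, and so $E_t\le C\Lambda\iota$. Since $V_h^t=I+W_t/\bar\varepsilon^2$, (6) proves (4).

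**Step 4: follower losses.** By (1), (5) and Taylor's theorem,

$$\mathrm{KL}(\nu^t\|\mu^t)=\psi_t(-\beta)-\psi_t(\lambda)+(\beta+\lambda)\psi_t'(\lambda)\le\tfrac12(1+\beta)^2e^{2\eta}X_t. \tag{9}$$

We have $0\le X_t\le\Delta^2$, and $e^{-x}\le1-x/2$ on $[0,1]$. Therefore $\exp\{\sum_{i\le t}(\frac12\mathbb E^iX_i-X_i)/\Delta^2\}$ is a supermartingale. With probability at least $1-e^{-\iota}$,

$$\sum_{t\le T}\mathbb E^tX_t\le2A_{T+1}+2\Delta^2\iota.$$

A union bound over at most three events per step gives both bounds on CG. Pinsker's inequality and Cauchy–Schwarz give $\mathrm{CPV}(T)\le\sqrt{\eta HT\,\mathrm{CG}(T)/2}$. ∎

*Proof of Proposition 5.5.* Identify $v$ with a scalar, and note that $0\le\lambda<1$. By (5), $\Psi_i''(v)$ is within constant factors of $\Sigma_i$ for $|v|\le B_\Theta$. Moreover,

$$(\mathcal L^t)'(v)=\sum_{i<t}[\Psi_i'(v)-\Psi_i'(\lambda\hat v^i)]+M_t,$$

where $M_t$ is a martingale with predictable quadratic variation $O(W_t)$.

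If $W_t$ stays bounded, then $X_t\to0$. Otherwise $M_t=o(W_t)$ almost surely. In that case, suppose $R=\limsup|\hat v^t|>0$ and pick $v\in(\lambda R,R)$. The display shows that eventually $(\mathcal L^t)'(v)>0>(\mathcal L^t)'(-v)$. Convexity then gives $|\hat v^t|\le v$, a contradiction. So again $X_t\to0$.

The claim follows from (9) and the strong law for bounded martingale differences. ∎

## C Proofs of the Loss Constructions

Throughout, $0<\lambda<1$. In Theorem 5.2 this follows from $S>0$ and (2), which also show that $f$ is nonconstant. We write $\mathcal L$ for the current negative log-likelihood and $\sigma$ for the logistic function.

### C.1 Pushes and links

Consider a push $\mathsf P_j$ made when $\hat v_j=1$. The follower draws $b\sim q_\lambda$, and the declared law under $v$ is $q_{v_j}$. The push contributes

$$g(v_j)+[\psi'(\lambda)-f(b)],\qquad\text{where } g(s):=\psi'(s)-\psi'(\lambda), \tag{10}$$

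to $\partial_j\mathcal L(v)$. The bracket has conditional mean zero. The function $g$ is increasing, $g(1)>0$, and $\int_0^1g=-S(r,r')$. Any push, whatever the estimate when it was made, contributes at most $\Delta$ in absolute value.

For a link $\mathsf L_j$, put $z=\xi(cv_{j-1}-v_j)$. Let $z_s>\xi\omega$ be the value of $z$ under the estimate at the link's $s$th play. Let $o$ be the log-odds of $b_\circ$ under $\mu_{r^\circ}$. By (1), the declared probability of $b_\circ$ at that play is $\sigma(o+\beta z_s+z)$, and its true probability is $\sigma(o+\beta z_s+\lambda z_s)$.

Each play therefore has derivative at most $1$ in absolute value with respect to $z$. For any set of plays of the link, the total derivative is the sum of two terms. The first is the *tension*

$$\Phi(z)=\sum_s\big[\sigma(o+\beta z_s+z)-\sigma(o+\beta z_s+\lambda z_s)\big].$$

The second is the *link noise* $\sum_s[\sigma(o+\beta z_s+\lambda z_s)-\mathbf 1\{b_s=b_\circ\}]$, a sum of martingale differences. Note that $\Phi(z)\le0$ for $z\le0$.

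Choose $\xi$ small enough that (3) lies in $[0,1]$, that $\xi(c+1)\le1$, and that

$$\lambda':=\lambda\sigma_+/\sigma_-<1.$$

Here $\sigma_+$ and $\sigma_-$ are the maximum and minimum of $\sigma'$ within distance $(1+\beta)\xi(c+1)$ of $o$. This choice does not depend on $k$.

**Lemma C.1 (Bounded tension limits the number of plays).** *Consider $n$ successive plays of one link. Suppose that just before each of them, the tension of the earlier ones among them, evaluated at the current estimate, is at most $F$, where $F\ge1$. Then $n\le C_0F$, where $C_0\ge2$ depends only on $\lambda'$, $\sigma_-$ and $\xi\omega$.*

*Proof.* Let $Z_s=z_1+\dots+z_s$. The mean value theorem and the hypothesis give

$$\sigma_-(sz_{s+1}-\lambda'Z_s)\le F\qquad(1\le s<n).$$

Hence $Y_s=Z_s+F/(\sigma_-\lambda')$ satisfies $Y_{s+1}\le(1+\lambda'/s)Y_s$.

We may assume $n>\lceil F\rceil$. Since $z_s\le1$, we have $Y_{\lceil F\rceil}\le CF$. Iterating gives

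$$\xi\omega\,n\le Y_n\le eCF\,(n/F)^{\lambda'}.$$

As $\lambda'<1$, this bounds $n/F$. ∎

### C.2 Proof of Theorem 5.2

Use a relay game with $r^\circ=r$ and leader reward $1-r(b)$.

**Step 1: constants.** The expression $(1-1/c)\sum_{i\ge0}c^{-i}g(c^{-i})$ is a Riemann sum for $\int_0^1g<0$. Fix $c>1$ for which it is negative. By dominated convergence, we can fix $\rho>1$ and $\zeta\in(0,1-1/c)$ with

$$\sum_{i\ge0}(c\rho)^{-i}g(c^{-i}+\zeta)<0.$$

Set $\omega=(c-1)\zeta$ and $n_j=\lceil\rho^j\rceil$, and choose $\xi$ as in Section C.1. Define

$$M=\frac{C_0(\Delta+1)}{\xi(c-1)},\qquad C_1=1+\frac{2\rho}{\rho-1}.$$

None of these constants depends on $m$ or $k$. We can therefore fix $m\ge1$ so large that

$$\sum_{i=0}^m(c\rho)^{-i}g(c^{-i}+\zeta)+C_1(\Delta+M)\rho^{-m}+C_1Mc^{-m}<0. \tag{11}$$

Set $k=2m+1$. The leader opens by playing each push once, and then follows Algorithm 1. Let $N_t$ be the number of pushes before episode $t$. Whenever $\rho^j\ge k$, at most $C_1\rho^j$ pushes occur up to the end of block $j$.

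**Step 2: a good event.** Let $b^+$ maximize $f$, and let $t_0\ge k$ be large. Let $\mathcal E$ be the event that both of the following hold, with all processes stopped at a stall.

1. The follower plays $b^+$ in each of the first $t_0$ episodes.
2. Before every episode $t>t_0$, each of the $k$ link noises has absolute value at most $t^{2/3}$. So does the sum of the brackets in (10) over the pushes made after episode $t_0$.

Under the first condition, each of the first $t_0$ pushes has a loss that is strictly decreasing in its coordinate. Thus $\hat v=(1,\dots,1)$ from the end of the opening through episode $t_0$. All of the first $t_0$ episodes are pushes, and their brackets in (10) are nonpositive.

An executed response is a QR to a convex combination of admissible reward vectors, so its entries are at least $m_0$. The first condition thus has probability at least $m_0^{t_0}$. Given the first, Azuma's inequality bounds the failure probability of the second by $2(k+1)\sum_{t>t_0}e^{-c't^{1/3}}$ for some $c'>0$. Hence $\mathbb P(\mathcal E)\ge m_0^{t_0}/2$ for large $t_0$. Steps 3 and 4 work on $\mathcal E$.

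**Step 3: each link is played at most $MN_t$ times before episode $t$.** We use induction on $t$. The claim is clear for $t\le t_0+1$.

Suppose it holds up to some $t>t_0$. Then $t\le(2+kM)N_t$ and $N_t\ge t_0$. Taking $t_0\ge(2+kM)^2$ ensures $t^{2/3}\le N_t$.

Let $\Phi_i$ be the tension of all past plays of $\mathsf L_i$, evaluated at the current estimate. Suppose the largest tension is $\Phi_{i+1}$ and is positive. Then $c\hat v_i>\hat v_{i+1}\ge-\xi$, so $\hat v_i$ is not at its lower bound. Optimality gives

$$0\ge\partial_i\mathcal L(\hat v)\ge-\Delta N_t+\xi(c\Phi_{i+1}-\Phi_i)-\xi(c+1)t^{2/3}.$$

Since $\Phi_i\le\Phi_{i+1}$, we obtain

$$\max_i\Phi_i\le F:=\frac{(\Delta+1)N_t}{\xi(c-1)}.$$

This also holds if no tension is positive. The same bound held at all earlier link plays, because $N_t$ is nondecreasing. By Lemma C.1, each link is played at most $C_0F=MN_t$ times up to and including episode $t$. This completes the induction.

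**Step 4: the rule never stalls.** Suppose it stalls in episode $t>t_0$, during block $j$. Since $N_t\ge t_0$, we can force $j$ to be as large as needed by increasing $t_0$.

At a stall, $\hat v_j<1$, and $c(\hat v_{i-1}-\zeta)\le\hat v_i-\zeta$ for $j-m<i\le j$. Therefore

$$\hat v_{j-i}\le c^{-i}+\zeta\qquad(0\le i\le m),$$

and all these coordinates are below $1$. Let $w$ have entries $w_{j-i}=c^{-i}$ for $0\le i\le m$ and zeros elsewhere. It is a feasible direction, so $\langle\nabla\mathcal L(\hat v),w\rangle\ge0$. We bound this derivative from above.

*Pushes in blocks $j-m,\dots,j$.* By (10), monotonicity of $g$ and the event $\mathcal E$, these contribute at most

$$\sum_{i=0}^mc^{-i}\big[n_{j-i}\,g(c^{-i}+\zeta)+2t^{2/3}\big].$$

Counting the unfinished block in full is valid because $g(1+\zeta)>0$.

*Earlier pushes.* These contribute at most $\Delta C_1\rho^{j-m}$.

*Links.* We have $cw_{i-1}-w_i=0$ unless $i\equiv j-m$ or $i\equiv j+1$.

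- For $i\equiv j-m$ the value is $-c^{-m}$. By Step 3, this link contributes at most $MC_1\rho^jc^{-m}$.
- For $i\equiv j+1\equiv j-2m$ the value is $c$. This link was last eligible in block $j-m-1$. By Step 3 and $\xi c\le1$, it contributes at most $MC_1\rho^{j-m}$.

Step 3 also gives $t=O(\rho^j)$. Hence $\rho^{-j}\langle\nabla\mathcal L(\hat v),w\rangle$ is at most the left side of (11), plus a deterministic term that vanishes as $j\to\infty$. For large $t_0$ it is negative, a contradiction.

**Step 5: high probability.** Take $K$ copies of the game, with disjoint leader actions and the product parameter set. The likelihood separates across copies. The leader runs the rule in one copy. She moves to the next if the rule stalls, or if some link has been played more than $M$ times the number of pushes in that copy.

Conditionally on the past, each copy is kept forever with probability at least $m_0^{t_0}/2$. For large $K$, some copy is therefore kept forever with probability at least $1-\delta$.

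On that event, pushes have lower density at least $c_0=1/(1+kM)$. Every push outside the openings recommends $\mu_{r'}$. Every link play tilts $\mu_r$ toward the worst action $b_\circ$, so it cannot raise the follower's expected reward. ∎

### C.3 Proof of Theorem 5.3

The inequality in (a) says that $\chi\le0$, and it is strict exactly when $\chi<0$. Part (a) follows from Proposition 3.2 and Theorem 5.1.

If $\chi>0$, apply Theorem 5.2 to the pair supplied by Proposition 3.2. Each episode with recommendation $\mu_{r'}$ adds a fixed positive amount to CPV, RG, CG and the follower's reward loss. All but finitely many other episodes add nonnegative amounts. Finally, $J^*=1-\mathbb E_{\mu_r}r$, so $J^t-J^*$ is the follower's reward loss in episode $t$. ∎

### C.4 Proof of Theorem 5.4

**The game.** Take $\mathcal B=\{b_*,b_\circ\}$ and

$$r=\Big(\frac{1+\gamma}2,\frac{1-\gamma}2\Big),\qquad r'=(0,1),\qquad r^\circ=\Big(\frac12,\frac12\Big).$$

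The leader earns $1$ if she pushes and the follower plays $b_\circ$, and $0$ otherwise. A commitment with total push probability $x$ earns $x\sigma(-\eta\gamma x)$ against the QR. Hence $J^*\le1/(\eta\gamma)$.

Use $k=2$, $m=1$, $c=4/\lambda$ and $\omega=1$. The numbers $\lambda$ and $\beta$ are fixed and $o=0$. For large $\eta$, we can thus take $\xi$ and $C_0$ independent of $\eta$.

Put $D=(1+\gamma)(1-\bar\kappa)\eta\le2\eta$ and

$$p(s):=q_s(b_*)=\sigma\big(\eta\gamma-(\beta+s)D\big).$$

A push contributes $D[\mathbf 1\{b=b_*\}-p(v_j)]$ to $\partial_j\mathcal L$. With $\kappa'=\kappa-(1-\kappa)\gamma>0$,

$$p(\lambda)=\sigma(-\kappa'\eta),\qquad \frac{p(\lambda/2)}{p(\lambda)}\ge\frac12\min\{e^{\kappa'\eta},e^{\lambda D/2}\}. \tag{12}$$

Run Algorithm 1 from $\hat v=(1,1)$ with

$$\rho=\frac{4C_0}{\xi},\qquad n_j=\Big\lceil\frac{\rho^j}{\eta\,p(\lambda)}\Big\rceil,$$

and set $M=10C_0\eta/\xi$.

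**A good event.** We require three conditions.

1. The follower never plays $b_*$ in block $0$.
2. In the pushes of each block $j\ge1$, she plays $b_*$ at most $\rho^j$ times.
3. During the first $\lfloor M\rho^j\rfloor$ link plays of each block $j\ge1$, the noise of that block's link plays stays within $\pm\eta\rho^j$.

Each push yields $b_*$ with conditional probability $p(\lambda)$, and $n_jp(\lambda)\le2\rho^j/\eta$ for large $\eta$. The first condition fails with probability at most $2/\eta$. By the inequalities of Chebyshev and Doob, the other two fail in block $j$ with probability $O(\eta^{-1}\rho^{-j})$. All three therefore hold with probability $1-O(1/\eta)$.

**Induction.** On this event, we show that the rule never stalls and that block $j$ has at most $M\rho^j$ link plays. In block $0$ the loss is strictly decreasing in $v_0$, so only pushes occur.

Consider an episode of block $j\ge1$, and assume the claim so far. Each link play contributes at most $1$ in absolute value to each partial derivative. Block $j-1$ is complete, so for $v_{j-1}\le\lambda/2$,

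$$\partial_{j-1}\mathcal L(v)\le2D\rho^j+2M\rho^j-\frac{D\rho^{j-1}}{\eta}\cdot\frac{p(\lambda/2)}{p(\lambda)}.$$

By (12), this is negative for large $\eta$, uniformly in $j$. Hence $\hat v_{j-1}>\lambda/2$ and $c\hat v_{j-1}-\hat v_j>1$, so the rule does not stall.

If a link is played, then $\hat v_j<1$, and so $\partial_j\mathcal L(\hat v)\ge0$. Let $\Phi$ be the tension of the earlier link plays in this block. Then

$$0\le2D\rho^j+2M\rho^{j-1}-\xi\Phi+\xi\eta\rho^j.$$

Since $2M/\rho=5\eta$, this gives $\Phi\le10\eta\rho^j/\xi$. Lemma C.1 bounds the block's link plays, including the present one, by $10C_0\eta\rho^j/\xi=M\rho^j$. The induction is complete.

**Conclusion.** At any time $T$ in block $j\ge1$, there have been at most $2M\rho^j$ link plays and at least $n_{j-1}$ pushes. The fraction of link episodes is therefore at most

$$2M\rho\,\eta\,p(\lambda)=O(\eta^2e^{-\kappa'\eta}).$$

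In each push, the follower plays $b_\circ$ with probability $1-\sigma(-\kappa'\eta)$, whereas her QR does so with probability $\sigma(-\gamma\eta)$. That action costs her $\gamma$ and pays the leader $1$. Link episodes do not change her expected reward. The stated bounds follow for any $c_2\in(0,\min\{\kappa',\gamma\})$ and all large $\eta$. ∎
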